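\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,enumerate}
\usepackage[textwidth=5.6in,textheight=8.0625in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\a{\alpha}
\def\cb{\bar{c}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\X{\mathbb{X}}

\title{A Short Proof of the Structure of Optimal Policies for Inventory Models
with Convex Costs and Backorders for Discount Factors Not Exceeding One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{Feinberg and Liang classified optimal policies for the periodic-review
inventory model with a fixed ordering cost, backorders, and convex
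holding/backordering costs with finite expectations. This paper gives a short
self-contained proof of their classification for finite horizons with discount
factors $\a\in[0,1]$ and for the infinite horizon with $\a\in[0,1).$ The proof
follows one supporting-line inequality through the optimality equation. The slopes
of the lines do not depend on the fixed cost, and minimization over orders
replaces each slope with its positive part. The signs of the slopes determine both
the steps at which nothing is ordered and the $(s,S)$ form of the policy at the
other steps. The finite-horizon classification was originally stated for $\a>1$ as
well. We show that it is false for every such $\a$ and prove the part that remains
true.}
\end{abstract}

\noindent\textbf{Keywords:} inventory control, $(s,S)$ policy, fixed ordering
cost, supporting line.

\section{Introduction}

In inventory models with a fixed ordering cost, one expects an optimal policy to
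raise the stock to a level $S$ whenever it falls below a level $s.$ If backorders
are cheap, however, it may be better to stop ordering near the end of the horizon,
or not to order at all. Feinberg and Liang \cite[Theorems 4.2 and 4.4]{FL}
described when each of these alternatives occurs. The purpose of this paper is to
prove their description in a simpler way.

The optimality of $(s,S)$ policies for finite horizons goes back to Scarf
\cite{Sc}, whose method of $K$-convex functions was freed from differentiability
assumptions by Zabel \cite{Za}. Iglehart \cite{Ig} and Veinott and Wagner
\cite{VW} treated the infinite horizon, and Feinberg and Lewis \cite{FLe} covered
arbitrary demand distributions. Veinott \cite{Ve} found another argument, which
splits the state space at a minimum point of a one-period cost. Its finite-horizon
version settles the terminal inventory at the purchase price, and this removes the
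end effect studied in \cite{FL}. Zheng \cite{Zh} gave a short proof for the
infinite horizon and discrete demand. Further approaches are surveyed by Perera
and Sethi \cite{PS}.

The proof in \cite{FL} has three branches. Expensive backorders are handled by
quoting a theorem from \cite{FLe}. For cheap backorders, the steps without orders
are identified by estimating difference quotients of convex functions. The
remaining steps are handled by $K$-convexity, whose preservation by the optimality
operator is quoted from Heyman and Sobel \cite{HS}. Textbook proofs of that fact
go through the possible positions of several points relative to the ordering
region; see also Simchi-Levi et al.\ \cite{SCB}. Seven lemmas in \cite{FL} connect
these ingredients.

Here all three branches follow from the inequality
\begin{equation}\label{eq:intro}
 G_t(z)+KI_{\{z>y\}}\ge G_t(y)+p_t(y)(z-y)\qquad\text{for all } y,z,
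\end{equation}
which holds for discount factors $\a\le1.$ In this inequality $K$ is the fixed
cost, $G_t$ is the function minimized in the optimality equation, and $p_t$ is
given by an explicit recursion that does not contain $K.$ The main observation,
Lemma~\ref{lm:plus}, is that minimization over orders replaces a slope $p$ with
$\max\{p,0\}.$ This is a statement about one point $y,$ and it involves no
thresholds, minimum points, or continuity. If $p_t(y)\ge0,$ then \eqref{eq:intro}
says that ordering at $y$ does not pay. If $p_t(y)<0,$ then it says that $G_t$
grows at least linearly to the left of $y.$ The classification is read off from
these two facts. Thus the proof consists of two short lemmas, in addition to
routine dynamic programming, which is also proved below.

Several ingredients are borrowed. Inequality \eqref{eq:intro} is a two-sided
variant of Scarf's tangent-line definition of $K$-convexity, and it implies
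$K$-convexity. The triangle inequality for fixed costs and the division of the
states into a region of decrease and a region without orders were used by Veinott
\cite{Ve}. Inequality \eqref{eq:quasi} below is the quasi-$K$-convexity of Porteus
\cite{Po}. The recursion for $p_t$ is the classical recursion for marginal costs
in the model without fixed costs; see Bellman et al.\ \cite{BGG} and Karlin
\cite{Ka}. The passage to the infinite horizon follows the usual route
\cite{Ig,FLe}. What we have not seen elsewhere is the use of these marginal costs
as supporting slopes in the model with $K>0.$

The finite-horizon theorem in \cite{FL} is stated also for $\a>1,$ and in that
range it is false. We prove \cite[Theorem 4.4]{FL} in full and
\cite[Theorem 4.2]{FL} in full for $\a\le1.$ For $\a>1$ we prove its assertions on
the final steps without orders and on the step preceding them, and we show that
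the $(s,S)$ form can fail one step earlier.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:dp} contains the
facts from dynamic programming. The classification is stated and proved in
Section~\ref{sec:structure}. The last two sections are not needed for that proof.
Section~\ref{sec:cont} recovers the continuity of the value functions, and
Section~\ref{sec:large} deals with $\a>1.$

\section{Model definition}\label{sec:model}

Let $\N_0=\{0,1,\ldots\}$ and $u^+=\max\{u,0\}.$ Inventory levels belong to $\X,$
where $\X=\R$ or $\X=\Z,$ and the variables $b,w,x,y,z$ range over $\X.$ The data
of the model are:
\begin{enumerate}
\item a fixed ordering cost $K>0$ and a unit ordering cost $\cb>0;$
\item a convex holding/backordering cost $h:\X\to\R$ with $h(x)\to\infty$ as
$|x|\to\infty,$ normalized as in \cite{FL} so that $h\ge h(0)=0;$
\item independent demands $D_1,D_2,\ldots,$ distributed as a nonnegative
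$\X$-valued random variable $D$ with $\E[D]<\infty$ and $\E[h(x-D)]<\infty$ for
all $x;$
\item a discount factor $\a\ge0,$ with $\a<1$ whenever the horizon is infinite.
\end{enumerate}
Finiteness of $\E[h(x-D)]$ is a standing assumption for this model
\cite[Section 4]{Fe}. It is used in \cite{FL}, although it is not listed there
among the assumptions.

At step $t$ the level $x_t$ is observed, and a nonnegative amount $a_t\in\X$ is
ordered. The next level is $x_{t+1}=x_t+a_t-D_{t+1},$ and the cost of the step is
$c(x_t,a_t),$ where
\[
 c(x,a)=KI_{\{a>0\}}+\cb a+\E[h(x+a-D)].
\]
A policy $\pi$ selects orders measurably, and it may randomize and use the
history. It is Markov if $a_t$ is a function of $t$ and $x_t,$ and stationary if
this function does not depend on $t.$ For $N\in\N_0\cup\{\infty\},$ put
\[
 v_N^\pi(x)=\E_x^\pi\Big[\sum_{t=0}^{N-1}\a^tc(x_t,a_t)\Big],\qquad
 v_N(x)=\inf_\pi v_N^\pi(x).
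\]
A policy is optimal for the horizon $N$ if $v_N^\pi(x)=v_N(x)$ for all $x.$ The
dependence of these functions on $\a$ is not shown in the notation.

Let $h'(y)$ be the right derivative of $h$ if $\X=\R,$ and $h(y+1)-h(y)$ if
$\X=\Z.$ By convexity, $h'$ is nondecreasing and
\begin{equation}\label{eq:h}
 h(z)\ge h(y)+h'(y)(z-y)\qquad\text{for all }y,z.
\end{equation}
Taking $z=y\pm1$ shows that $h'(y-D)$ is integrable. For $x<0$ the ratio $h(x)/x$
is the average of $h'$ over $[x,0).$ Hence
\begin{equation}\label{eq:kh}
 k_h:=-\lim_{x\to-\infty}\frac{h(x)}{x}=-\lim_{x\to-\infty}h'(x)\in(0,\infty].
\end{equation}

\section{Optimality equations}\label{sec:dp}

For $t\in\N_0,$ and also for $t=\infty$ if $\a<1,$ define
\begin{equation}\label{eq:G}
 G_t(y)=\cb y+\E[h(y-D)]+\a\E[v_t(y-D)].
\end{equation}
Clearly, $G_t(y)\ge\cb y.$ For a function $g:\X\to\R,$ let
\begin{equation}\label{eq:T}
 Tg(x)=\inf_{y\ge x}\{KI_{\{y>x\}}+g(y)\}.
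\end{equation}
A point $y$ attaining this infimum is called a \emph{best level} for $g$ at $x.$

The next lemma is standard \cite{FKZ,FLe}, and its continuity assertion is
\cite[Theorem 5.2]{FL}. It says nothing about the form of optimal policies. We
include a proof so that the paper does not depend on other results.

\begin{lemma}\label{lm:dp}
\begin{enumerate}[(i)]
\item Let $\a\ge0.$ The functions $v_t$ and $G_t,$ $t\in\N_0,$ are real-valued,
continuous, and nondecreasing in $t,$ and
\begin{equation}\label{eq:opt}
 v_{t+1}(x)=TG_t(x)-\cb x.
\end{equation}
Markov policies that move to a best level for $G_{N-t-1}$ at each step $t<N$ exist
and are optimal for the horizon $N<\infty.$
\item Let $\a<1.$ Then $v_t\uparrow v_\infty$ and $G_t\uparrow G_\infty,$ the
limits are real-valued and lower semi-continuous,
$v_\infty(x)=TG_\infty(x)-\cb x,$ and
\begin{equation}\label{eq:liminf}
 G_\infty(y)\le\liminf_{n\to\infty}G_{t_n}(y_n)
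 \qquad\text{if }t_n\to\infty\text{ and }y_n\to y.
\end{equation}
A stationary policy that moves to a best level for $G_\infty$ is optimal for the
infinite horizon.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g$ be real-valued and lower semi-continuous with $g(y)\ge\cb y.$ Then
$Tg(x)=\min\{g(x),K+\min_{y\ge x}g(y)\},$ and the smallest point attaining the
inner minimum is nondecreasing in $x.$ So a best level can be selected as a Borel
function of $x.$ The same formula shows that $Tg$ is continuous if $g$ is.

(i) For the moment, define $v_t$ and $G_t$ by $v_0=0,$ \eqref{eq:G}, and
\eqref{eq:opt}. The function $G_0$ is finite and convex, and hence continuous. If
$v_t\ge0$ and $G_t$ is finite and continuous, then $v_{t+1}$ is continuous and
$0\le v_{t+1}(x)\le K+G_t(b)-\cb x$ for $x\le b.$ By dominated convergence,
$G_{t+1}$ is finite and continuous. Next,
\begin{equation}\label{eq:ver}
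 c(x,a)+\a\E[v_t(x+a-D)]=KI_{\{a>0\}}+G_t(x+a)-\cb x\ge v_{t+1}(x),
\end{equation}
with equality exactly when $x+a$ is a best level. Applying this $N$ times gives
$v_N^\pi\ge v_N$ for all $\pi,$ with equality for the policies in the statement.
Thus the $v_t$ are the value functions. They are nondecreasing in $t$ because
$c\ge0.$

(ii) Ordering up to $b$ at every step shows that $v_\infty(x)+\cb x$ is bounded
above for $x\le b.$ So $v_\infty$ and $G_\infty$ are finite. Let
$v=\lim v_t\le v_\infty$ and $G=\lim G_t.$ These increasing limits of continuous
functions are lower semi-continuous, and they are related by \eqref{eq:G} in view
of monotone convergence. Inequality \eqref{eq:liminf} holds for $G,$ since
$G_m(y)=\lim_nG_m(y_n)\le\liminf_nG_{t_n}(y_n)$ for each $m\in\N_0.$

Best levels $y_t$ for $G_t$ at $x$ are bounded, because
$\cb x\le\cb y_t\le G_t(y_t)\le G(x).$ Along a convergent subsequence,
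\eqref{eq:liminf} gives $TG(x)\le\lim_tTG_t(x).$ Since $G\ge G_t,$ we obtain
$TG(x)=v(x)+\cb x.$ If a stationary policy $\phi$ moves to best levels for $G,$
then, as in \eqref{eq:ver}, $v(x)=c(x,\phi(x))+\a\E[v(x+\phi(x)-D)].$ Iterating
and using $v\ge0,$ we get $v\ge v_\infty^\phi\ge v_\infty\ge v.$
\end{proof}

Suppose that $G_t(x)\to\infty$ as $|x|\to\infty.$ Since $G_t$ is lower
semi-continuous, it has a minimum value $m_t,$ and we can define its
\emph{thresholds}
\begin{equation}\label{eq:sS}
 S_t\in\operatorname*{arg\,min}_{x\in\X}G_t(x),\qquad
 s_t=\inf\{x\le S_t:G_t(x)\le K+m_t\}.
\end{equation}
Any minimum point may be taken as $S_t.$ The number $s_t$ is the smallest point of
the compact set $\{x:G_t(x)\le K+m_t\}.$

\begin{definition}
For $s\le S,$ the \emph{$(s,S)$ rule} orders $S-x$ at the states $x<s$ and orders
nothing at the states $x\ge s.$ The \emph{$(s,S)$ policy} uses this rule at every
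step.
\end{definition}

\section{Structure of optimal policies}\label{sec:structure}

With the convention $\inf\emptyset=\infty,$ define
\begin{equation}\label{eq:N}
 \a^*=1-\frac{k_h}{\cb},\qquad
 N_\a=\inf\{t\in\N_0:k_h(1+\a+\cdots+\a^t)>\cb\}.
\end{equation}
Then $-\infty\le\a^*<1,$ and $N_\a=0$ if and only if $\a^*<0.$ Summing the
geometric series shows that $N_\a<\infty$ if and only if $\a>\a^*.$

\begin{theorem}[{\cite[Theorem 4.2]{FL}} for $\a\le1$]\label{thm:fin}
Let $\a\in[0,1],$ and consider a horizon $N=1,2,\ldots\,.$
\begin{enumerate}[(i)]
\item If $\a\le\a^*,$ then it is optimal never to order.
\item If $\a>\a^*,$ then $N_\a<\infty,$ the thresholds \eqref{eq:sS} exist for all
integers $t\ge N_\a,$ and:
\begin{enumerate}[(a)]
\item for $N\le N_\a,$ it is optimal never to order;
\item for $N>N_\a,$ it is optimal to use the $(s_{N-t-1},S_{N-t-1})$ rule at the
steps $t=0,\ldots,N-N_\a-1$ and to order nothing at the last $N_\a$ steps.
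\end{enumerate}
In particular, if $\a^*<0,$ then these rules are used at all steps.
\end{enumerate}
\end{theorem}

\begin{theorem}[{\cite[Theorem 4.4]{FL}}]\label{thm:inf}
Let $\a\in[0,1),$ and consider the infinite horizon.
\begin{enumerate}[(i)]
\item If $\a>\a^*,$ then the thresholds $s_\infty,S_\infty$ exist, and the
$(s_\infty,S_\infty)$ policy is optimal. Moreover, the sequence
$\{(s_t,S_t)\}_{N_\a\le t<\infty}$ is bounded, and each of its limit points
$(s^*,S^*)$ defines an optimal $(s^*,S^*)$ policy.
\item If $\a\le\a^*,$ then it is optimal never to order.
\end{enumerate}
\end{theorem}

\begin{remark}
In \cite{FL}, $N_\a$ is the first $t$ for which
$f_t(x)=\cb x+\sum_{i=0}^t\a^i\E[h(x-Z_i)]$ tends to $\infty$ as $x\to-\infty,$
where $Z_i=D_1+\cdots+D_{i+1}.$ This is the same number. Indeed,
$h(x)\le\E[h(x-Z_i)]\le k_h(\E[Z_i]-x)$ for $x<0.$ Let $A=1+\a+\cdots+\a^t.$ If
$k_hA>\cb,$ then $f_t(x)\ge\cb x+Ah(x)\to\infty.$ Otherwise,
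$f_t(x)\le\mathrm{const}+(\cb-k_hA)x$ is bounded above for $x<0.$
\end{remark}

Both theorems are derived from the following definition and two lemmas.

\begin{definition}
A real number $p$ is a \emph{$K$-slope} of $g:\X\to\R$ at $y$ if
\begin{equation}\label{eq:slope}
 g(z)+KI_{\{z>y\}}\ge g(y)+p(z-y)\qquad\text{for all }z\in\X.
\end{equation}
\end{definition}

\begin{lemma}\label{lm:plus}
Let $g$ and $Tg$ be real-valued. If $p$ is a $K$-slope of $g$ at $y,$ then $p^+$
is a $K$-slope of $Tg$ at $y.$
\end{lemma}

\begin{proof}
For every $w,$
\[
 g(w)+KI_{\{w>y\}}\ge Tg(y)+p^+(w-y).
\]
Indeed, if $p<0$ and $w>y,$ this holds by the definition of $T.$ Otherwise
$p(w-y)\ge p^+(w-y),$ and it follows from \eqref{eq:slope} and $g(y)\ge Tg(y).$
Since $I_{\{w>z\}}+I_{\{z>y\}}\ge I_{\{w>y\}},$ we obtain, for all $w\ge z,$
\[
 g(w)+KI_{\{w>z\}}+KI_{\{z>y\}}\ge Tg(y)+p^+(z-y).
\]
Take the infimum over $w\ge z.$
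\end{proof}

Lemma~\ref{lm:plus} suggests differentiating \eqref{eq:G} and \eqref{eq:opt}
formally, with the positive part in place of $T.$ Define
\begin{equation}\label{eq:p}
 p_0(y)=\cb+\E[h'(y-D)],\qquad
 p_{t+1}(y)=p_0(y)+\a\big(\E[p_t^+(y-D)]-\cb\big).
\end{equation}
By induction, each $p_t$ is nondecreasing and real-valued. The last expectation is
finite because $0\le p_t^+(y-D)\le p_t^+(y).$

\begin{lemma}\label{lm:p}
Let $t\in\N_0$ and $\a\ge0.$
\begin{enumerate}[(i)]
\item If $\a\le1,$ then $p_t(y)$ is a $K$-slope of $G_t$ at $y$ for every $y.$
\item If $t<N_\a,$ then $p_t(y)\ge0$ for all $y.$ If $t=N_\a,$ then $p_t(y)<0$ for
some $y.$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:h}, $G_0(z)\ge G_0(y)+p_0(y)(z-y),$ which covers $t=0.$ If the
claim holds for $t,$ then Lemma~\ref{lm:plus} at the point $y-D$ and
\eqref{eq:opt} give
\begin{equation}\label{eq:step}
 v_{t+1}(z-D)+KI_{\{z>y\}}\ge v_{t+1}(y-D)+\big(p_t^+(y-D)-\cb\big)(z-y).
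\end{equation}
Take expectations, multiply by $\a,$ and add the inequality for $G_0.$ Since
$\a K\le K,$ this proves the claim for $t+1.$

(ii) Let $q_t=\inf_yp_t(y)=\lim_{y\to-\infty}p_t(y).$ By \eqref{eq:kh},
\eqref{eq:p}, and monotone convergence, $q_0=\cb-k_h$ and
$q_{t+1}=q_0+\a(q_t^+-\cb).$ Hence $q_t=\cb-k_h(1+\a+\cdots+\a^t)$ up to and
including the first $t$ at which this number is negative. That $t$ is $N_\a.$
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:fin} and \ref{thm:inf}]
By Lemma~\ref{lm:dp}, it suffices to show that the stated rules select best
levels. For $t\in\N_0$ and $x\le y\le z,$ Lemma~\ref{lm:p}(i) gives
\begin{align}
 G_t(y)&\le K+G_t(z) &&\text{if }p_t(y)\ge0,\label{eq:right}\\
 G_t(y)&\le G_t(x)-|p_t(y)|(y-x) &&\text{if }p_t(y)<0.\label{eq:left}
\end{align}
In either case,
\begin{equation}\label{eq:quasi}
 G_t(y)\le\max\{G_t(x),K+G_t(z)\},\qquad x\le y\le z.
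\end{equation}
If $\a<1,$ then \eqref{eq:quasi} extends to $t=\infty$ by taking limits.

\emph{Steps without orders.} Let $t<N_\a.$ By Lemma~\ref{lm:p}(ii), inequality
\eqref{eq:right} holds for all $y\le z,$ so every state is its own best level for
$G_t.$ If $\a\le\a^*,$ then $N_\a=\infty,$ and letting $t\to\infty$ in
\eqref{eq:right} gives the same conclusion for $G_\infty.$

\emph{Thresholds.} Let $\a>\a^*$ and $t\ge N_\a,$ where $t=\infty$ is allowed if
$\a<1.$ By Lemma~\ref{lm:p}(ii) and \eqref{eq:left}, $G_{N_\a}(x)\to\infty$ as
$x\to-\infty.$ Since $G_t(x)\ge G_{N_\a}(x)\ge\cb x,$ the thresholds of $G_t$
exist. If $y<s_t,$ then $G_t(y)>K+m_t,$ so $S_t$ is a best level at $y.$ If
$s_t\le y\le z,$ then $G_t(s_t)\le K+m_t\le K+G_t(z),$ and \eqref{eq:quasi} with
$x=s_t$ gives $G_t(y)\le K+G_t(z).$ So each $y\ge s_t$ is its own best level.

\emph{Limit points.} Let $\a^*<\a<1.$ Since $G_{N_\a}\le G_t$ and
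$m_t\le m_\infty,$ all $s_t$ and $S_t$ lie in the bounded set
$\{x:G_{N_\a}(x)\le K+m_\infty\}.$ Let $(s_t,S_t)\to(s^*,S^*)$ along a
subsequence. By \eqref{eq:liminf},
\[
 m_\infty\le G_\infty(S^*)\le\lim_{t\to\infty}m_t\le m_\infty,\qquad
 G_\infty(s^*)\le K+m_\infty.
\]
Thus $S^*$ minimizes $G_\infty,$ $m_t\to m_\infty,$ and $s^*\ge s_\infty.$ By the
last inequality, each $y\ge s^*$ is its own best level for $G_\infty.$ If $y<s^*,$
then $G_t(y)>K+m_t$ for all large $t$ in the subsequence. Hence
$G_\infty(y)\ge K+m_\infty,$ and $S^*\ge s^*$ is a best level at $y.$
\end{proof}

\section{Continuity of the value functions}\label{sec:cont}

For finite horizons, continuity is part of Lemma~\ref{lm:dp}(i). For the infinite
horizon, it follows from the boundedness of the thresholds.

\begin{theorem}[{\cite[Theorem 5.3]{FL}}]
If $\a\in[0,1),$ then $v_\infty$ and $G_\infty$ are continuous.
\end{theorem}

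\begin{proof}
If $\a\le\a^*,$ then $v_\infty$ is the cost of never ordering. Therefore
$v_\infty$ and $G_\infty$ are finite convex functions, and they are continuous.

Let $\a>\a^*.$ Fix $b$ exceeding all $S_t,$ $N_\a\le t<\infty,$ and put
$\delta_t=\sup_{x\le b}(v_\infty(x)-v_t(x))$ for integers $t>N_\a.$ The optimality
equations give $\delta_t\le K+G_\infty(b)-m_{t-1}<\infty,$ and \eqref{eq:G} gives
$0\le G_\infty-G_t\le\a\delta_t$ on $(-\infty,b].$ The $(s_t,S_t)$ rule moves a
state $x\le b$ to a best level $y\le b$ for $G_t.$ Hence
\[
 v_\infty(x)-v_{t+1}(x)=TG_\infty(x)-TG_t(x)\le G_\infty(y)-G_t(y)\le\a\delta_t.
\]
So $\delta_{t+1}\le\a\delta_t,$ and the continuous functions $v_t$ and $G_t$
converge uniformly on $(-\infty,b].$ Since $b$ can be arbitrarily large, their
limits are continuous.
\end{proof}

For $\X=\R,$ continuity gives $G_t(s_t)=K+m_t$ and $G_\infty(s^*)=K+m_\infty.$
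Thus, in Theorems~\ref{thm:fin} and~\ref{thm:inf}, it is also optimal to order up
to the upper threshold when the stock equals the lower one; cf.\
\cite[Corollary 5.4]{FL}.

\section{Discount factors greater than one}\label{sec:large}

The assumption $\a\le1$ entered the finite-horizon proof only through the
inequality $\a K\le K.$ The same inequality is needed in \cite[Lemma 4.7]{FL},
because $K$-convexity of $v_{t+1}$ yields only $\a K$-convexity of $G_{t+1}.$
Conditions of this kind are familiar from models with time-dependent fixed costs
\cite{Ve}. Without it, the following part of Theorem~\ref{thm:fin} remains true.

\begin{theorem}\label{thm:large}
Let $\a>1,$ so that $n:=N_\a<\infty.$ For each finite horizon $N,$ there is an
optimal policy that orders nothing at the steps $t\ge N-n$ and, if $N>n,$ uses the
$(s_n,S_n)$ rule at the step $N-n-1.$
\end{theorem}

\begin{proof}
We claim that, for $t\le n,$ the number $p_t(y)$ is a $0$-slope of $G_t$ at $y,$
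that is, \eqref{eq:slope} holds without the indicator term. This is true for
$t=0.$ If it is true for some $t<n,$ then $p_t\ge0$ implies that $G_t$ is
nondecreasing. Then $TG_t=G_t,$ so \eqref{eq:step} holds without the indicator
term, and the claim for $t+1$ follows as in Lemma~\ref{lm:p}(i). Consequently,
\eqref{eq:right}--\eqref{eq:quasi} hold for $t\le n,$ and the proof of
Theorem~\ref{thm:fin} identifies best levels for $G_0,\ldots,G_n.$ It remains to
apply Lemma~\ref{lm:dp}(i).
\end{proof}

The next example shows that, for every $\a>1$ and every finite value of $\a^*,$
the conclusion of Theorem~\ref{thm:fin}(ii)(b) can fail for $N=N_\a+2.$ It applies
to both $\X=\R$ and $\X=\Z.$

\begin{example}
Fix $\a>1,$ $\cb>0,$ and $k_h\in(0,\infty).$ Let $n=N_\a$ and
$K=k_h(1+\a+\cdots+\a^n)-\cb>0.$ Choose $\beta\in(0,(\a-1)K)$ and an integer
$d\ge1+\a K/\beta.$ Let $D=d$ with probability one, and let
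\[
 h(x)=k_h(-x)^++\big(\beta+(\a-1)\cb\big)x^+.
\]
By Theorem~\ref{thm:large}, $v_n$ is the cost of never ordering, so
$G_n(y)=\cb y+\sum_{i=0}^n\a^ih(y-(i+1)d).$ This convex function has slope $-K$ on
$(-\infty,d]$ and slope $\beta+\a(\cb-k_h\sum_{i=0}^{n-1}\a^i)>0$ on $[d,2d].$
Therefore $TG_n\ge G_n(d),$ and $TG_n(x)=G_n(d)+K\min\{1,d-x\}$ for $x\le d.$

By \eqref{eq:G} and \eqref{eq:opt}, $G_{n+1}(y)=\cb d+\beta(y-d)+\a TG_n(y-d)$ for
$y\ge d.$ Hence the function $g=G_{n+1}-\cb d-\a G_n(d)$ satisfies
$g(y)\ge\beta(y-d)$ for $y\ge d,$ and
\[
 g(y)=\beta(y-d)+\a K\min\{1,2d-y\},\qquad d\le y\le2d.
\]
Since $\beta(d-1)\ge\a K,$ we have $g(y)\ge\a K=g(d)$ for all $y\ge d.$ On the
other hand, $g(2d-1)-g(2d)=\a K-\beta>K.$ By \eqref{eq:ver}, at step $0$ every
optimal policy for the horizon $n+2$ orders nothing at the state $d$ and places an
order at the larger state $2d-1.$ No $(s,S)$ rule does this.

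For instance, let $\a=2,$ $\cb=1,$ $K=2,$ $D=5,$ $h(x)=3(-x)^++2x^+,$ and $N=2.$
From the state $5,$ the least total cost is $14$ without an initial order and at
least $16$ with one. From the state $9,$ it is $14$ without an initial order and
$13$ if one unit is ordered.
\end{example}

\end{document}
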